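# A maximum principle for infotaxis

Claude

*Autonomous unpublished manuscript*

## Abstract

Infotaxis searches for a hidden source by always making the move that is most informative about its position. It is the standard baseline for source tracking, yet the claim that it finds the source has rested on simulations. We prove this claim on every finite graph, for every prior and source strength, under two conditions: the mean detection rate solves an advection–diffusion equation on the graph, and local measurements can tell sources apart. The search time then has an exponential tail. The proof rests on a maximum principle, which shows that the information rate has no positive local maximum at a visited cell. The same principle shows that the posterior concentrates in polynomial time, even when the signal is exponentially weak. Three counterexamples mark the limits of these guarantees. Reaching the source can take exponential time. The usual closed-form plume can stall the search forever. On an unbounded line, the search can fail under the usual prior.

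## 1 Introduction

In source tracking, an agent must reach a hidden emitter, such as a gas leak, using rare and noisy detections. The agent keeps a posterior on the position of the source and moves one cell at a time until it steps on it. This is a standard benchmark for planning under partial observation. Optimal policies are costly to approximate, so heuristics are widely used.

The best known is infotaxis (Vergassola et al., 2007), which makes the move with the largest expected decrease in posterior entropy. Barbieri et al. (2011) studied its trajectories with physics methods, and Heinonen et al. (2023) compared it numerically with near-optimal planners. Loisy and Eloy (2022) singled out three properties and supported them with extensive simulations. Infotaxis appears *reliable* (it finds the source), *safe* (the search time has light tails) and *efficient* (the mean search time scales like the optimal one). To our knowledge, none of these has been proved, not even that the search ends.

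The theory of greedy information maximization and active hypothesis testing does not cover the problem (Jedynak et al., 2012; Naghshvar and Javidi, 2013; Chen et al., 2015). There, the learner may run any test at any time and only has to identify the hypothesis. Infotaxis can only test adjacent cells, where the signal may be exponentially weak. It also has to arrive, although its objective gives no reward for reaching a source whose position is known.

**Contributions.** We prove that infotaxis is reliable and safe in every finite, locally identifiable arena whose plume solves a transport equation on the graph (Theorem 1). This allows any dimension, wind and obstacles. We also prove that it locates the source in time linear in the number of cells and polylogarithmic in the weakest signal (Theorem 2). Both results concern the exact greedy rule, without forced exploration. We then show that efficiency fails by an exponential factor in the worst case over priors (Theorem 3). Reliability itself can fail without the transport equation (Theorem 4) or in an infinite arena (Theorem 5). Section 6 states which cases remain open.

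**Organization.** Section 2 defines the problem and Section 3 presents the maximum principle. Section 4 gives the guarantees, Section 5 the counterexamples and Section 6 some extensions. The remaining proofs are in the appendix.

## 2 Setting

The arena is a connected graph on a set $X$ of $n\ge2$ cells, and $y\sim x$ denotes adjacency. From $x$, the agent may move to any cell of $N(x)$. This set consists of the neighbours of $x$, together with $x$ if staying is allowed.

The source $S$ is drawn from a prior $p_0$ that vanishes at the starting cell $x_0$. On arriving at $x_t$, the agent finds the source if $x_t=S$. Otherwise it observes a fresh count $Y_t\sim\mathrm{Poi}(\mu_S(x_t))$. We write $P_s^x$ for the law of the observation at $x$ when $S=s$, and $p_t$ for the posterior. With $\mathrm{err}(p)=1-\max_jp(j)$, the search time and the localization time are

$$T=\inf\{t:x_t=S\},\qquad T_\varepsilon=\inf\{t:\mathrm{err}(p_t)\le\varepsilon\}\le T .$$

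Our guarantees use two conditions.

**(T) Transport.** All rates $\mu_s(x)$ are positive, and there are weights $Q(x,y)>0$ for $y\sim x$, with $\sum_yQ(x,y)<1$, such that

$$\mu_s(x)=\sum_{y\sim x}Q(x,y)\,\mu_s(y)\qquad\text{for all }x\ne s. \tag{1}$$

The upwind finite-difference scheme for advection–diffusion with a finite particle lifetime has this form, for any wind and with absorbing or reflecting walls. So does the standard one-dimensional plume $R\rho^{|x-s|}$ with $\rho<1$: take $Q=1/(\rho+\rho^{-1})$ at interior cells and $Q=\rho$ at the two ends.

**(I) Local identifiability.** For every $x$ and all distinct $i,j\neq x$, some $y\in N(x)$ has $P_i^y\ne P_j^y$.

This holds for the one-dimensional plume. On a box of any dimension with constant wind and absorbing walls, it holds for all but finitely many lifetimes (Appendix D).

The bounds involve the following parameters.

- $\Gamma\ge2$ is an upper bound on every $\mu_s(x)$, every $1/Q(x,y)$ and every $1/(1-\sum_yQ(x,y))$. We set $\kappa=1/\Gamma$.
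- $\ell=1+\log(\max\mu/\min\mu)$.
- $\Delta\in(0,1]$ is a lower bound on $\max_{y\in N(x)}h^2(P_i^y,P_j^y)$ over the triples in (I), where $h^2(P,P')=\sum_o(\sqrt{P(o)}-\sqrt{P'(o)})^2$.
- $L=\log(n\Gamma\ell/\Delta)$.

If all sources emit at the same rate $R$, then $\mu_s(x)=R\,(\mathrm{Id}-Q)^{-1}(x,s)$ and $\ell\le1+n\log\Gamma$. Typically $\Delta$ is exponentially small in the diameter of the arena. The letter $C$ denotes universal constants.

## 3 Infotaxis and its information landscape

### 3.1 The search rule

Let $I_p(y)$ be the mutual information between $S\sim p$ and the observation at $y$. It equals the expected decrease in entropy caused by a move to $y$.

> **Algorithm 1 (Infotaxis).** Until the source is found:
> 1. If $p_t$ is a point mass, take one step along a shortest path to it.
> 2. Otherwise, move to $x_{t+1}\in\arg\max_{y\in N(x_t)}I_{p_t}(y)$, breaking ties by any rule.
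> 3. Observe, and compute $p_{t+1}$ by Bayes' rule.

Line 1 only breaks a tie, since all gains then vanish. It applies only after every other candidate cell has been visited. We write $g_t=\max_{y\in N(x_t)}I_{p_t}(y)$.

### 3.2 Physical intuition: information has no local maxima

The Kullback–Leibler divergence between $\mathrm{Poi}(a)$ and $\mathrm{Poi}(b)$ is $D(a,b)=a\log(a/b)-a+b$. For weights $w\ge0$ on $X$ and a cell $s$, define

$$J_w(y)=\min_{\nu>0}\sum_jw_jD(\mu_j(y),\nu),\qquad F_w^s(y)=\sum_jw_jD(\mu_j(y),\mu_s(y)).$$

The minimum is attained at the weighted mean rate. The quantity $J_p(y)$ is the information per unit time of a very short measurement at $y$. The quantity $F_w^s(y)$ measures how well $y$ separates $s$ from its rivals.

**Lemma 1 (maximum principle).** *Assume (T), and let $w_x=0$ and $s\ne x$. Then*

$$J_w(x)\le(1-\kappa)\max_{y\sim x}J_w(y),\qquad F_w^s(x)\le(1-\kappa)\max_{y\sim x}F_w^s(y).$$

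*Proof.* The function $D$ is nonnegative, jointly convex and positively homogeneous. Hence $J_w$ and $F_w^s$ are nonnegative, convex and positively homogeneous functions of the rates they involve. These rates all satisfy (1) at $x$. So $J_w(x)\le\sum_yQ(x,y)J_w(y)$, and likewise for $F_w^s$. ∎

The posterior vanishes at every unsuccessfully visited cell. An agent climbing a fixed landscape $J_p$ would therefore gain a factor $1+\kappa$ per step until it entered a candidate cell, however weak the initial signal. Maximum principles have been used to design potentials without local optima in robot path planning (Connolly et al., 1990). Here the information inherits the property from the plume.

### 3.3 Main elements of the approximation

Infotaxis climbs $I_p$, which saturates and is not convex in the rates. We transfer Lemma 1 to it in two regimes.

Let $\tilde I_p(y)$ be the mutual information between $S\sim p$ and a $\mathrm{Poi}(\mu_S(y))$ count, drawn even when $S=y$. Appendix A shows that

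$$\tilde I_p(y)\le I_p(y)\le\tilde I_p(y)+2\sqrt{p(y)},\qquad \tilde I_p(y)\le J_p(y). \tag{2}$$

In the first regime, all candidates predict nearly the same rate at the current cell. Set $\zeta=10^{-3}\Gamma^{-4}$.

**Lemma 2.** *Assume (T). Let $q$ be a probability vector with $q_x=0$ and $|\mu_i(x)-\mu_j(x)|\le\zeta$ for all $i,j\in\operatorname{supp}q$. Then*

$$\max_{y\sim x}\tilde I_q(y)\ge(1+\kappa/2)\,J_q(x).$$

In the second regime, one candidate carries almost all the mass, and the tail of the posterior decides the move.

**Lemma 3.** *Let $p=(1-\varepsilon)\delta_s+\varepsilon q$, with $q_s=0$ and $0<\varepsilon<1$. Then for every $y$,*

$$0\le F_q^s(y)-\tilde I_p(y)/\varepsilon\le\ell\,e^{3\Gamma}\varepsilon^{1/\ell}.$$

*This does not require (T). It suffices that $\Gamma$ and $e^\ell$ bound the rates involved and their ratios.*

Lemma 3 is a quantitative form of the expansion behind capacity per unit cost (Verdú, 1990). A split of the posterior into a mode and a tail was used to analyse a greedy entropy rule for bandits by Barbier-Chebbah et al. (2023).

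## 4 Search time bounds

The first result establishes reliability and safety.

**Theorem 1.** *Assume (T) and (I). For every prior, starting cell and tie-breaking rule, infotaxis finds the source almost surely. Moreover, with $\bar T=\exp(C\Gamma^{12}\ell nL^2)$,*

$$\mathbb E[T]\le\bar T,\qquad \mathbb P(T>2k\bar T)\le2^{-k}\quad\text{for all }k\in\mathbb N .$$

*Conversely, if staying is allowed and (I) fails, then $T=\infty$ for some prior, starting cell and tie-breaking rule.*

Theorem 3 will show that the bound has to be exponential. Locating the source is much faster.

**Theorem 2.** *Assume (T) and (I). For every prior, starting cell, tie-breaking rule and $\varepsilon\in(0,1)$,*

$$\mathbb E[T_\varepsilon]\le C\,\Gamma^{11}\,n\,\big(L+\log(1/\varepsilon)\big)^2 .$$

The usual argument, which bounds the total information by $\log n$, only gives $2n\log n/(\Delta\varepsilon)$. Theorem 2 replaces $1/\Delta$ by $\log^2(1/\Delta)$. For a fixed one-dimensional plume and fixed $\varepsilon$, this improves $e^{\Theta(n)}$ to $O(n^3)$. We have not optimized the power of $\Gamma$.

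No policy can avoid a cost linear in $n$. Take equal emission rates, $n\ge6$, and a uniform prior on $X\setminus\{x_0\}$. Since $\sum_s\mu_s(x)\le\Gamma^2$, the first $(n-1)/(2+2\Gamma^2)$ steps all return a zero count with probability at least $1/2$. On that event, every posterior mass stays at most $2/(n-1)<1/2$.

**Sketch of the proof.** The landscape changes after every observation, so Lemma 1 cannot simply be iterated. Call a step calm if it barely changes the non-negligible posterior masses. These masses are bounded martingales, so few steps fail to be calm. On a calm step, Lemma 2 gives $g_{t+1}\ge(1+\kappa/4)g_t$. Before $T_\varepsilon$, the gain lies between $\Delta\varepsilon/(2n)$ and $\log n$. Runs of calm steps are therefore short, which proves Theorem 2.

Once a cell $s$ dominates, Lemma 3 shows that the agent climbs $F^s_{q_t}$, where $q_t$ is the posterior among the rivals of $s$. When $S=s$, the vector $q_t$ may fluctuate forever. Conditionally on $S\ne s$, however, it is a martingale. The same counting then shows that the agent soon enters a candidate cell. A change of measure transfers this to the case $S=s$, at an exponential cost. Each such entry ends the search or removes a candidate. Appendix B gives the details.

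## 5 Limits of infotaxis

Simulations usually evaluate the continuum solution of the diffusion equation at the grid points. Without wind, this *closed-form plume* on $\mathbb Z^d$ is

$$\mu_s(x)=R\,\varphi(|x-s|),\qquad\varphi(r)\propto r^{1-d/2}K_{d/2-1}(r/\lambda),$$

where $K$ denotes the modified Bessel function of the second kind. For $d=1,2,3$, the profile is $e^{-r/\lambda}$, $K_0(r/\lambda)$ and $e^{-r/\lambda}/r$. It is strictly decreasing, and $\log\varphi(r)\sim-r/\lambda$ as $r\to\infty$. All three counterexamples use this plume.

**Theorem 3 (exponential search time).** *Fix $d$ and $\lambda$, and let $R$ be large enough. For every large $r$, there are a box of diameter $O(r)$ and a prior on three cells with the following properties. A straight walk, with one reversal, finds the source within $r+4$ steps. Infotaxis, with or without staying, has*

$$\mathbb P\big(T\ge e^{r/(2\lambda)}\big)\ge1/2 .$$

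For $d=1$, this plume satisfies (T) and (I), with constant $\Gamma$ and $\ell,L=O(n)$. So Theorem 1 admits no polynomial bound.

For $d=2$, the closed-form plume satisfies (1) only approximately. The discretization error is enough to break reliability.

**Theorem 4 (stalling).** *Let $d=2$, allow staying, and let $\lambda$ be large enough. For every $R>0$ and $\alpha>0$, there are a box and a prior on five cells for which $\mathbb P(T=\infty)\ge1-\alpha$.*

The last example uses the usual initialization, in which a detection under a flat prior starts the search (Loisy and Eloy, 2022).

**Theorem 5 (escape).** *Let $d=1$, $x_0=0$ and $p_0(j)\propto\mu_j(0)e^{-\mu_j(0)}$ for $j\ne0$. For every $\lambda$, there is $R_0>0$ such that the following holds for $R\le R_0$, with or without staying. On $\mathbb Z$, we have $\mathbb P(T=\infty)\ge1/3$. On $\{-m,\dots,m\}$, we have $\mathbb E[T]\ge m/3$, whereas the optimal mean search time is bounded uniformly in $m$.*

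## 6 Extensions

**A fixed source.** Theorem 1 gives $\mathbb P(T>2k\bar T\mid S=s)\le2^{-k}/p_0(s)$. So every source in the support of the prior is found almost surely, whether or not it was drawn from that prior.

**Committing to the best guess.** The exponential delay arises only after the source has been located. Consider the rule that runs infotaxis until $\mathrm{err}(p_t)\le1/2$, walks to the most likely cell, and repeats. Each round succeeds with probability at least $1/2$. By Theorem 2, the mean search time is at most $C\Gamma^{11}nL^2$.

**Open cases.** For the closed-form plume with $d\ge2$ and no staying, Theorem 3 rules out a polynomial bound, but we do not decide whether $T$ is always finite. Theorems 3 and 4 use specially chosen priors. Efficiency under the usual prior in dimension $d\ge2$ also remains open.

## 7 Conclusion

Infotaxis finds the source because the information it climbs obeys the maximum principle of the plume. This gives reliability, exponential tails and polynomial-time localization on finite graphs. It does not give worst-case efficiency, since very unlikely candidates can occupy the agent for exponentially long. Two changes remove these failures in a finite, locally identifiable arena: compute the plume on the search grid, and walk to the best candidate once it is likely enough.

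## References

- D. Barber and F. Agakov. The IM algorithm: a variational approach to information maximization. *NeurIPS*, 2003.
- A. Barbier-Chebbah, C. L. Vestergaard, J.-B. Masson and E. Boursier. Approximate information maximization for bandit games. arXiv:2310.12563, 2023.
- C. Barbieri, S. Cocco and R. Monasson. On the trajectories and performance of Infotaxis, an information-based greedy search algorithm. *Europhysics Letters*, 94, 2011.
- Y. Chen, S. H. Hassani, A. Karbasi and A. Krause. Sequential information maximization: when is greedy near-optimal? *COLT*, 2015.
- C. I. Connolly, J. B. Burns and R. Weiss. Path planning using Laplace's equation. *ICRA*, 1990.
- R. A. Heinonen, L. Biferale, A. Celani and M. Vergassola. Optimal policies for Bayesian olfactory search in turbulent flows. *Physical Review E*, 107, 2023.
- B. Jedynak, P. I. Frazier and R. Sznitman. Twenty questions with noise: Bayes optimal policies for entropy loss. *Journal of Applied Probability*, 49, 2012.
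- A. Loisy and C. Eloy. Searching for a source without gradients: how good is infotaxis and how to beat it. *Proceedings of the Royal Society A*, 478, 2022.
- M. Naghshvar and T. Javidi. Active sequential hypothesis testing. *Annals of Statistics*, 41, 2013.
- S. Verdú. On channel capacity per unit cost. *IEEE Transactions on Information Theory*, 36, 1990.
- M. Vergassola, E. Villermaux and B. I. Shraiman. 'Infotaxis' as a strategy for searching without gradients. *Nature*, 445, 2007.

# Appendix

## A Approximations of the information gain

### A.1 Elementary bounds

Consider a channel $(P_j)$ with input law $p$ and output law $\bar P$. For any law $P'$, its mutual information equals

$$\sum_jp_j\,\mathrm{KL}(P_j\|\bar P)=\sum_jp_j\,\mathrm{KL}(P_j\|P')-\mathrm{KL}(\bar P\|P'). \tag{3}$$

Taking $P'=\mathrm{Poi}(\nu)$ gives $\tilde I_p\le J_p$. The count defining $\tilde I_p(y)$ can be simulated from the true observation, so $\tilde I_p\le I_p$. Conversely, the true observation is a function of that count and of $\mathbf 1\{S=y\}$. This indicator has entropy at most $2\sqrt{p(y)}$. This proves (2).

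Any $a,b\in[\min\mu,\max\mu]$ satisfy

$$D(a,b)\le\Gamma\ell,\qquad\left|\log\frac{\mathrm{Poi}(a)(k)}{\mathrm{Poi}(b)(k)}\right|\le\ell k+\Gamma,\qquad h^2(\mathrm{Poi}(a),\mathrm{Poi}(b))\ge\frac{(a-b)^2}{4\Gamma^2}. \tag{4}$$

The first two bounds are immediate. For the third, $h^2=2(1-e^{-u/2})$, where $u=(\sqrt a-\sqrt b)^2$ lies between $(a-b)^2/(4\Gamma)$ and $\Gamma$. Concavity and $\Gamma\ge2$ give $h^2\ge u/\Gamma$.

We also use $\mathrm{KL}\ge h^2$ and

$$h^2(P_i,P_j)\le2h^2(P_i,\bar P)+2h^2(P_j,\bar P). \tag{5}$$

Together they give $I_p(y)\ge\frac12\min(p_i,p_j)\,h^2(P_i^y,P_j^y)$ for $i\ne j$. Apply this to the two most likely cells. Under (I), for $t<T$,

$$g_t\ge\frac{\Delta}{2n}\,\mathrm{err}(p_t). \tag{6}$$

### A.2 Proof of Lemma 2

Indices range over $\operatorname{supp}q$. We may assume that $J:=J_q(x)>0$.

*Case 1: $\max_j\mu_j(x)\le1/(16\Gamma^2)$.* For $y\sim x$, equation (1) gives $\mu_j(y)\le\Gamma\mu_j(x)\le\kappa/16$. Let $f(u)=ue^{-u}$ be the probability of a count equal to one. On $(0,\kappa/16]$, we have $f(u)\le u$ and $f'(u)\ge1-\kappa/8$. For $a,b$ in this interval,

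$$D(f(a),f(b))=\int_b^a\frac{f(a)-f(u)}{f(u)}f'(u)\,du\ge(1-\kappa/8)^2\int_b^a\frac{a-u}{u}\,du\ge(1-\kappa/4)D(a,b).$$

With $P_j=\mathrm{Poi}(\mu_j(y))$, we have $\tilde I_q(y)=\sum_k\sum_jq_jD(P_j(k),\bar P(k))$, and all terms are nonnegative. Keep only $k=1$, and note that $\bar P(1)=f(b)$ for some $b$ in the interval. This gives $\tilde I_q(y)\ge(1-\kappa/4)J_q(y)$. By Lemma 1,

$$\max_{y\sim x}\tilde I_q(y)\ge(1-\kappa/4)(1+\kappa)J\ge(1+\kappa/2)J .$$

*Case 2: $\max_j\mu_j(x)>1/(16\Gamma^2)$.* The mean $\nu=\sum_jq_j\mu_j(x)$ is then at least $1/(32\Gamma^2)$. Put $\xi_j=\mu_j(x)/\nu-1$ and $\chi=\sum_jq_j\xi_j^2$. Then $\sum_jq_j\xi_j=0$ and $|\xi_j|\le\zeta/\nu\le1/\Gamma$. Since $\xi^2/3\le D(1+\xi,1)\le\xi^2$ for $|\xi|\le1$,

$$\nu\chi/3\le J\le\nu\chi\le32\Gamma^2\zeta^2. \tag{7}$$

Let $A(y)=\sum_jq_j\mu_j(y)\log(1+\xi_j)$. By (1), $J=A(x)=\sum_yQ(x,y)A(y)$. So some $y\sim x$ has $A(y)\ge(1+\kappa)J$. Fix this $y$, and let $\nu'$ and $v$ be the mean and variance of $\mu_S(y)$ for $S\sim q$.

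Suppose first that $v>1/(192\Gamma^3)$. By (4), (5) and (7),

$$\tilde I_q(y)\ge\frac14\sum_{i,j}q_iq_j\frac{(\mu_i(y)-\mu_j(y))^2}{4\Gamma^2}=\frac{v}{8\Gamma^2}\ge\frac1{1536\,\Gamma^5}\ge2J .$$

Suppose now that $v\le1/(192\Gamma^3)$. Let $Y\sim\mathrm{Poi}(\mu_S(y))$ and $\Lambda_j(k)=(1+\xi_j)^ke^{-\nu'\xi_j}$. Replacing the true posterior by any other conditional law gives a lower bound on the mutual information, by nonnegativity of the divergence (Barber and Agakov, 2003). We use the law proportional to $q_j\Lambda_j(Y)$:

$$\tilde I_q(y)\ge\mathbb E\log\Lambda_S(Y)-\mathbb E\log\sum_iq_i\Lambda_i(Y).$$

The first term equals $A(y)$. Since $\log u\le u-1$, the second is at most

$$\sum_{i,j}q_iq_j\,e^{\xi_i(\mu_j(y)-\nu')}-1\le\chi v .$$

Here we used that the exponents have mean zero and lie in $[-1,1]$, where $e^z\le1+z+z^2$. By (7), $\chi v\le96\Gamma^2vJ\le\kappa J/2$. Hence $\tilde I_q(y)\ge(1+\kappa/2)J$. ∎

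### A.3 Proof of Lemma 3

Let $P_j=\mathrm{Poi}(\mu_j(y))$. By (3) with $P'=P_s$,

$$\tilde I_p(y)=\varepsilon F_q^s(y)-\mathrm{KL}(\bar P\|P_s).$$

By convexity, the last divergence is at most $\max_j\mathrm{KL}((1-\varepsilon)P_s+\varepsilon P_j\,\|\,P_s)$. With $r=P_j/P_s$, each term of this maximum equals

$$(1-\varepsilon)\,\mathbb E_{P_s}\log(1-\varepsilon+\varepsilon r)+\varepsilon\,\mathbb E_{P_j}\log(1-\varepsilon+\varepsilon r).$$

The first expectation is nonpositive by Jensen's inequality. For the second, use $\log(1+u)\le\ell u^{1/\ell}$ and $r(k)\le e^{\ell k+\Gamma}$:

$$\mathbb E_{P_j}\log(1+\varepsilon r)\le\ell\,\varepsilon^{1/\ell}e^{\Gamma}\,\mathbb E_{P_j}[e^{Y}]\le\ell\,e^{3\Gamma}\varepsilon^{1/\ell}.\qquad∎$$

## B Proofs of Theorems 1 and 2

We write $\mathbb E_t$ for the expectation given the past, including the choice of $x_{t+1}$. Posteriors are held constant after $T$.

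Let $(q_t)$ be a martingale of probability vectors on $X$, and let $\beta\in(0,1/n]$. A cell $j$ is *heavy* at time $t$ if $q_t(j)\ge\beta$. Define

$$B_t=\sum_{j\text{ heavy}}\Big(\sqrt{q_{t+1}(j)/q_t(j)}-1\Big)^2,\qquad\eta=\frac{\zeta^2}{8\Gamma^2}.$$

Step $t$ is *calm* if $B_t\le\eta$ and $\mathbb E_tB_t\le\eta$. Since $2\sqrt\eta\le\kappa/16$, a calm step satisfies

$$q_{t+1}(j)\ge(1-\kappa/16)\,q_t(j)\qquad\text{for all }j\text{ heavy at time }t. \tag{8}$$

The proofs use Lemmas 4 and 5, given in Section B.3.

### B.1 Proof of Theorem 2

Take $q_t=p_t$ and $\sqrt\beta=\Delta\varepsilon/(96n^2\Gamma^2\ell)$. Let $t+1<T_\varepsilon$. By (6), $\Delta\varepsilon/(2n)\le g_t\le\log n$, and so

$$2\sqrt\beta+n\beta\Gamma\ell\le3n\Gamma\ell\sqrt\beta\le\kappa g_t/16. \tag{9}$$

Suppose that step $t$ is calm, and write $x=x_{t+1}$. Let $w$ and $w'$ be the restrictions of $p_t$ and $p_{t+1}$ to the cells that are heavy at time $t$.

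The cell $x$ is not heavy, since otherwise $p_{t+1}(x)=0$ would give $B_t\ge1$. By (2), (4) and (9),

$$g_t=I_{p_t}(x)\le J_{p_t}(x)+2\sqrt\beta\le J_w(x)+\kappa g_t/16 .$$

With (8), this gives $J_{w'}(x)\ge(1-\kappa/16)^2g_t$.

By Bayes' rule, $\mathbb E_tB_t=\sum_{j\text{ heavy}}h^2(P_j^x,\bar P)$, where $\bar P$ is the predictive law of the observation. By (4) and (5), any two heavy cells satisfy

$$(\mu_i(x)-\mu_j(x))^2\le8\Gamma^2\eta=\zeta^2 .$$

So Lemma 2 applies to $w'/|w'|$, where $|w'|$ is the total mass. Mutual information is nonnegative and concave in the input law, hence

$$g_{t+1}\ge|w'|\max_{y\sim x}\tilde I_{w'/|w'|}(y)\ge(1+\kappa/2)J_{w'}(x)\ge(1+\kappa/4)\,g_t .$$

Lemma 4, with $\sigma=T_\varepsilon$ and $G_t=g_t$, concludes the proof. ∎

### B.2 Proof of Theorem 1

Take $H$, $U$ and $\varepsilon_0$ from Lemma 5. By Theorem 2, $\mathbb E[T_{\varepsilon_0}]\le H_0$ for every prior, where $H_0=\lceil C\Gamma^{11}nU^2\rceil$. So $T_{\varepsilon_0}\le2H_0$ with probability at least $1/2$.

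If the posterior at that time is a point mass, the search ends within $n$ more steps. Otherwise Lemma 5 applies. From any prior, the agent therefore enters its support within $2H_0+H+n$ steps with probability at least $e^{-U}/8$.

Conditionally on any history, the rest of the search is a run of infotaxis from the current posterior. Each entry into the current support ends the search or removes a cell from the support. Hence

$$\mathbb E[T]\le8n\,(2H_0+H+n)\,e^U\le\exp(C\Gamma^{12}\ell nL^2)=\bar T .$$

This holds for every prior, so Markov's inequality can be applied on successive blocks of $\lfloor2\bar T\rfloor$ steps. This gives the tail bound.

For the converse, suppose that (I) fails at $(x,i,j)$. Start at $x$ with the uniform prior on $\{i,j\}$. All gains vanish, and staying leaves the posterior unchanged. The rule that breaks ties by staying never moves. ∎

### B.3 Auxiliary lemmas

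**Lemma 4.** *Let $(q_t)$ and $\beta$ be as above, let $\sigma$ be a stopping time, and let $0<a\le b$. Suppose that whenever $t+1<\sigma$, we have $G_t\in[a,b]$, and also $G_{t+1}\ge(1+\kappa/4)G_t$ if step $t$ is calm. Then*

$$\mathbb E[\sigma]\le C\,\Gamma^{11}n\log(2/\beta)\log(2b/a).$$

*Proof.* Let $z_{t,j}=(q_{t+1}(j)-q_t(j))/(q_t(j)+\beta)$ and $\psi(z)=z-\log(1+z)\ge0$. The variable $z_{t,j}$ has conditional mean zero. The partial sums over $t$ of $\log(1+z_{t,j})$ telescope and are at least $\log(\beta/2)$. Therefore

$$\mathbb E\sum_t\sum_j\psi(z_{t,j})\le n\log(2/\beta).$$

For a heavy cell, put $Z=q_{t+1}(j)/q_t(j)$, so that $|z_{t,j}|\ge|Z-1|/2$. Since $\psi(z)\ge\frac14\min(z^2,|z|)$,

$$\psi(z_{t,j})\ge\tfrac1{16}\min\big((Z-1)^2,|Z-1|\big)\ge\tfrac1{16}(\sqrt Z-1)^2 .$$

Thus $\mathbb E\sum_tB_t\le16n\log(2/\beta)$. Let $M$ be the number of steps that are not calm. It is at most $\sum_t(B_t+\mathbb E_tB_t)/\eta$, so $\mathbb E[M]\le C\Gamma^{10}n\log(2/\beta)$.

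Since $\log(1+\kappa/4)\ge\kappa/8$, a run of calm steps with $t+1<\sigma$ has length at most $1+8\Gamma\log(b/a)$. Hence $\sigma\le1+(M+1)(2+8\Gamma\log(b/a))$. ∎

**Lemma 5.** *Assume (T) and (I). Let $H=\lceil C\Gamma^{11}nL^2\rceil$, with $C$ large enough, and let $U=8\Gamma\ell H$. There is $\varepsilon_0\in[e^{-CU},1/2]$ with the following property. If $0<\mathrm{err}(p_0)\le\varepsilon_0$, the agent enters $\operatorname{supp}p_0$ within $H$ steps with probability at least $e^{-U}/4$.*

*Proof.* Set

$$\gamma=\frac{\Delta}{2n},\qquad\beta=\frac{\kappa\gamma}{16n\Gamma\ell},\qquad\varepsilon_1=\Big(\frac{\kappa\gamma}{16\,\ell e^{3\Gamma}}\Big)^{\ell},\qquad\varepsilon_0=\frac{\varepsilon_1e^{-U}}2 .$$

Then $\log(1/\varepsilon_0)\le CU$. For $\varepsilon\le\varepsilon_1$, the error in Lemma 3 is at most $\kappa\gamma/16$.

Let $s$ be the most likely cell, and let $\tau$ be the entrance time into $\operatorname{supp}p_0$. Put $u_t=1-p_t(s)$ and $\sigma=\min(\tau,\inf\{t:u_t>\varepsilon_1\})$. Let $\mathbb P'=\mathbb P(\cdot\mid S\ne s)$, and let $q_t$ be the posterior under $\mathbb P'$. Then $(q_t)$ is a $\mathbb P'$-martingale, and we define calm steps with respect to it. For $t<\tau$, we have $p_t=(1-u_t)\delta_s+u_tq_t$ with $0<u_t<1$.

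*Step 1: $\sigma$ is small under $\mathbb P'$.* Put $G_t=g_t/u_t$. Let $t+1<\sigma$ and $x=x_{t+1}$. The cell $x$ lies outside the support, so $I_{p_t}(x)=\tilde I_{p_t}(x)$. By (6), Lemma 3 and (4),

$$\gamma\le G_t\le F^s_{q_t}(x)\le\Gamma\ell .$$

The cells that are not heavy contribute at most $n\beta\Gamma\ell\le\kappa G_t/16$ to $F^s_{q_t}(x)$. If the step is calm, (8) therefore gives $F^s_{q_{t+1}}(x)\ge(1-\kappa/16)^2G_t$. By (2), Lemma 3 and Lemma 1,

$$G_{t+1}\ge\max_{y\sim x}F^s_{q_{t+1}}(y)-\frac{\kappa\gamma}{16}\ge\Big[(1+\kappa)\Big(1-\frac\kappa{16}\Big)^2-\frac\kappa{16}\Big]G_t\ge\Big(1+\frac\kappa4\Big)G_t .$$

Lemma 4 gives $\mathbb E'[\sigma]\le H/4$, so $\mathbb P'(\sigma\le H)\ge3/4$.

*Step 2: $s$ remains dominant.* Let

$$W=\sum_{1\le t\le H,\ t<\tau}(\ell Y_t+\Gamma).$$

Then $\mathbb E'[W]\le2\Gamma\ell H=U/4$. So the event $\{\sigma\le H,\ W\le U\}$ has $\mathbb P'$-probability at least $1/2$. On this event, (4) shows that for $t\le H$ with $t<\tau$,

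$$u_t\le\frac{u_t}{1-u_t}\le\frac{u_0}{1-u_0}\,e^{U}\le\varepsilon_1 .$$

Hence $\sigma=\tau$. The event $E=\{\tau\le H,\ W\le U\}$ thus has $\mathbb P'(E)\ge1/2$.

*Step 3: change of measure.* The event $E$ is determined by the tie-breaks and by the counts observed before $\tau$. By (4), each sequence of counts in $E$ is at least $e^{-U}$ times as likely under $S=s$ as under any other source in the support. Therefore

$$\mathbb P(E)\ge p_0(s)\,e^{-U}\,\mathbb P'(E)\ge e^{-U}/4.\qquad∎$$

## C Proofs of the counterexamples

Theorems 3 and 4 use a distant source and a few unlikely decoys. Let $e_1$ be the first basis vector and $s=re_1$. Let $q$ be a fixed law on finitely many decoys, and let $y$ be a fixed cell that is not a decoy. As $r\to\infty$,

$$F_q^s(y)=\frac{Rr}{\lambda}\big(\Phi_q(y)+o(1)\big),\qquad\Phi_q(y)=\sum_jq_j\,\varphi(|y-j|).$$

Outside the support of $p$, we have $I_p=\tilde I_p$. Lemma 3 therefore gives the following fact.

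**(★)** Suppose that $N(x)$ contains no decoy and that $\Phi_q$ has a unique maximizer on $N(x)$. For every large $r$, there is $\varepsilon_r>0$ such that infotaxis moves from $x$ to that maximizer under every belief $(1-\varepsilon)\delta_s+\varepsilon q$ with $0<\varepsilon\le\varepsilon_r$.

### C.1 Proof of Theorem 3

Start at the origin, and place decoys at $a=-2e_1$ and $b=3e_1$. Walking to $a$ and then to $s$ finds the source within $r+4$ steps.

Let $\omega=R(\varphi(2)-\varphi(3))>0$, and define $q$ by $q_b/q_a=e^{\omega/2}$. Let $q'$ be the law with the two weights exchanged. As $R\to\infty$, we have $q_b\to1$. So for large $R$, the unique maximizer of $\Phi_q$ on $N(0)$ is $e_1$. By symmetry, the unique maximizer of $\Phi_{q'}$ on $N(e_1)$ is $0$.

Take $p_0=(1-\varepsilon)\delta_s+\varepsilon q$, with $\varepsilon\le1/4$ small enough for (★) to apply in both situations. The agent first moves to $e_1$. A zero count there multiplies the odds of $b$ against $a$ by $e^{-\omega}$, which turns $q$ into $q'$. It also decreases $\varepsilon$, since $s$ predicts the smallest rate. The agent then returns to $0$, where a zero count restores $q$ and decreases $\varepsilon$ again.

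The agent thus alternates between $0$ and $e_1$ until the first nonzero count. Consequently,

$$\mathbb P(T>t)\ge\tfrac34\big(1-tR\,\varphi(r-1)\big).$$

For $t=\lceil e^{r/(2\lambda)}\rceil$ and large $r$, this is at least $1/2$. ∎

### C.2 Proof of Theorem 4

Start at the origin, and let $q$ be uniform on the four cells $(\pm1,\pm1)$. At the origin, $\Phi_q=K_0(\sqrt2/\lambda)$. At each of its four neighbours, $\Phi_q=\frac12\big(K_0(1/\lambda)+K_0(\sqrt5/\lambda)\big)$.

As $u\to0$, we have $K_0(u)=-\log u+\text{const}+o(1)$. So as $\lambda\to\infty$, the first value minus the second tends to $\frac14\log(5/4)>0$. For large $\lambda$, staying is therefore the unique maximizer. Fix $r$ and $\varepsilon_r$ as in (★).

The four decoys predict the same rate at the origin, so counts observed there never change $q$. The agent stays as long as the total decoy mass is at most $\varepsilon_r$. Given $S=s$, the odds of the decoys against $s$ form a nonnegative martingale while the agent stays. By the maximal inequality, a prior with decoy mass $\varepsilon$ satisfies

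$$\mathbb P(T=\infty)\ge(1-\varepsilon)\Big(1-\frac{\varepsilon}{(1-\varepsilon)\,\varepsilon_r}\Big).$$

This exceeds $1-\alpha$ for small $\varepsilon$. ∎

### C.3 Proof of Theorem 5

Write $\rho=e^{-1/\lambda}$ and assume $R\le1$. The constants $c_1,\dots,c_4>0$ depend only on $\lambda$.

Suppose that the agent has walked straight from $0$ to $x\ge0$, observing only zero counts, and has not reached the boundary. For $j\notin[0,x]$,

$$p_x(j)\propto\rho^{|j|}\exp\Big(-\sum_{y=0}^x\mu_j(y)\Big).$$

The sum is at most $R/(1-\rho)$, and the cell $-1$ is still a candidate. Hence $c_1\rho^{|j|}\le p_x(j)\le c_2\rho^{|j|}$.

A move to $x+1$ reveals whether $S=x+1$. This event has probability of order $\rho^x$, and at most $1-p_x(-1)$. Its entropy gives

$$I_{p_x}(x+1)\ge c_3\,(x+1)\,\rho^x .$$

Now let $y\in\{x-1,x\}$ with $y\ge0$. This cell has been visited, so (2) gives

$$I_{p_x}(y)\le\sum_jp_x(j)\,D(\mu_j(y),R\rho^y).$$

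We use $D(a,b)\le b+a\max(0,\log(a/b))$. For $j<0$, we have $\mu_j(y)\le R\rho^y$, so the divergence is at most $R\rho^y$. For $j>x$, it is at most $R\rho^y+Ry/\lambda$. The cells $j>x$ have total mass at most $c_2\rho^x/(1-\rho)$. Therefore

$$I_{p_x}(y)\le c_4R\,(x+1)\,\rho^x .$$

Take $R<c_3/c_4$. The first move goes to $\pm1$, and by symmetry we may assume that it goes to $+1$. The agent then keeps moving right until a nonzero count, the source or the boundary stops it. The probability that $S<0$ and that all counts along this walk vanish is at least $\frac12e^{-R/(1-\rho)}$. This exceeds $1/3$ for small $R$. On this event, $T=\infty$ on $\mathbb Z$, and $T\ge m$ on $\{-m,\dots,m\}$.

Finally, a search that alternates sides with doubling radius takes $O(|S|)$ steps, and $\mathbb E|S|$ is bounded uniformly in $m$. ∎

## D Local identifiability on a box

Consider a box in $\mathbb Z^d$ with absorbing walls and constant wind. Here $Q=\theta Q_0$, where $Q_0(x,y)=\pi(y-x)$ for a positive probability vector $\pi$ on the $2d$ unit steps. The survival probability $\theta\in(0,1)$ encodes the lifetime. Each rate

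$$\mu_s(y)=R\sum_k\theta^kQ_0^k(y,s)$$

is a rational function of $\theta$, which vanishes at $0$ to order $\|s-y\|_1$.

Let $i,j\ne x$, and suppose that $\mu_i(y)=\mu_j(y)$ identically in $\theta$ for all $y\sim x$. By (1), the same holds at $x$. Comparing orders shows that $i$ and $j$ are at the same $\ell_1$ distance $m$ from $x$. It also shows that the same unit steps from $x$ lead towards both.

Let $e$ be such a step, along axis $k$. Counting shortest paths, the ratio of the leading coefficients of $\mu_i(x+e)$ and $\mu_i(x)$ is $|i_k-x_k|/(m\,\pi(e))$. The same formula holds for $j$, so $i_k=j_k$. Along any axis with no such step, $i_k=j_k=x_k$. Hence $i=j$.

For each triple with $i\ne j$, some difference $\mu_i(y)-\mu_j(y)$ is thus a nonzero rational function of $\theta$. Condition (I) can therefore fail for only finitely many $\theta$. ∎
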